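# Bounding the Reach-Avoid Loss of Control Architectures with Finite Command Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent architecture for stochastic reach-avoid control, a planner that knows the obstacles sends commands to a feedback layer that does not. We bound the reach-avoid probability lost through this separation, in the worst case over compact safe and target sets. The planner acts $N$ times and chooses among $M$ commands fixed before the task is known. We consider position-invariant linear systems with bounded inputs and bounded deterministic states, whose $d\ge2$ position coordinates are driven by Brownian noise. If the position has relative degree $\nu$, every such architecture loses at least a constant times $(N^{-1/2}(\log M)^{-1/d})^{2\nu-1}$. For single integrators we construct commands that attain this order for all $N$ and all $M$ above a constant. For these systems, a small loss $\varepsilon$ therefore takes $\exp(\Theta((N\varepsilon^2)^{-d/2}))$ commands. When $d\ge3$, it also takes $\Theta(\varepsilon^{-2})$ bits in total, and no communication schedule improves on the periodic one in order.

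## I. Introduction

Layered controllers let a slow planner handle the task while a fast feedback loop handles the dynamics [2], [3]. The lower layer is often designed once, as a library of maneuvers, and reused in new environments [4].

Schmid, Choi, So and Fan [1] apply this principle to reach-avoid probabilities. Their Model Predictive Controller (MPC) measures the full state but never sees the safe and target sets. A Dynamic Programming (DP) policy periodically sends it a command, which fixes a reference and possibly the cost weights. They certify a lower bound on the probability achieved. Their experiments use one set of 100 commands, which took about ten hours to simulate, in five environments. How large such a set must be to approach the *optimal* probability is not addressed.

Two lines of work bear on this question.

The first restricts the form of the policy. Holding inputs constant for a time $\Delta$ loses $O(\Delta^{1/6})$ [5], later improved to $O(\Delta^{1/4})$ [6], for possibly degenerate diffusions with Lipschitz costs. Quantized policies are near-optimal under several criteria [7]. These results concern particular policy classes, whereas a command can stand for any feedback law.

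The second restricts communication. There, the limited channel carries the state [8], [9] or a model of the dynamics [10]. In our setting both are freely available, and the channel carries the task. Closest in spirit is [11], which counts the instructions needed to steer a finite automaton with and without feedback.

We seek bounds that hold for every design of the two layers. We are not aware of earlier bounds of this kind for reach-avoid control of diffusions.

**Problem Formulation.** Split the state $x=(X,\xi)$ into a stochastic position $X\in\mathbb R^d$, $d\ge2$, and a deterministic part $\xi\in\mathbb R^{n_{\rm d}}$. With a standard Brownian motion $W$, let
$$
dX=(A_2\xi+B_1u)\,dt+dW,\qquad d\xi=(A_4\xi+B_2u)\,dt,\qquad x_0=0. \tag{1}
$$
This is the position-invariant, Brownian case of the model in [1]. We write its drift as $A_cx+B_cu$ and put $\Pi x=X$.

An input is *admissible* if it is progressively measurable for the filtration $(\mathcal F_t)$ of $W$ and keeps $u\in\mathcal U$ and $\xi\in\mathcal G$. Both sets are compact polytopes with the origin in their interior. We assume that $(A_4,B_2)$ is stabilizable and that the *relative degree*
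$$\nu=\min\{j\ge1\mid \Pi A_c^{j-1}B_c\ne0\}$$
is finite. The horizon is $1$. Other horizons and nonsingular noise covariances reduce to this case by rescaling.

A *task* is a pair of compact sets $\mathcal T\subseteq\mathcal S\subset\mathbb R^d$. Its reach-avoid probability and optimum are
$$
J(u)=\mathbb P\big(\exists t\le1:\ X_{[0,t]}\subseteq\mathcal S,\ X_t\in\mathcal T\big),\qquad J^\star=\sup_{u\text{ admissible}}J(u). \tag{2}
$$

Let $\Delta=1/N$ and $t_k=k\Delta$. An *inner layer* assigns an admissible input to every sequence $(a_0,\dots,a_{N-1})\in\{1,\dots,M\}^N$, such that the input on $[0,t_{k+1})$ does not depend on $a_{k+1},a_{k+2},\dots$. It may thus use the whole state history and all past commands. A *planner* knows the task and chooses each $a_k$ as an $\mathcal F_{t_k}$-measurable function.

> Determine the order of
> $$\varepsilon^\star(N,M)=\inf_{\text{inner layers}}\ \sup_{\text{tasks}}\ \Big(J^\star-\sup_{\text{planners}}J\Big). \tag{3}$$

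Both MPC schemes of [1] are inner layers, provided they are feasible and their parameters, including the grid, are fixed before the task.

**Running Example.** For a quadcopter linearized at hover, as in [1], $X$ is the horizontal position and $\xi$ collects the other ten states. The moments reach $X$ through four integrations, so $d=2$ and $\nu=4$. If the velocity is commanded directly, the vehicle is a *single integrator*, meaning $n_{\rm d}=0$ and hence $\nu=1$.

**Contributions.** Under the assumptions above, we prove the following.

- Every system (1) satisfies $\varepsilon^\star(N,M)\ge c\,(N^{-1/2}(\log M)^{-1/d})^{2\nu-1}$ for $M\ge2$ (Theorem III.3).
- With $K$ bits in total, sent on any schedule, the worst-case loss is at least $cK^{-(2\nu-1)/2}$ if $d\ge3$. In the plane, $K\log K$ replaces $K$ (Theorem III.4).
- Single integrators satisfy $\varepsilon^\star(N,M)\le CN^{-1/2}(\log M)^{-1/d}$ for all $M$ above a constant (Theorem IV.4). No regularity of $\mathcal S$ or $\mathcal T$ is assumed.

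Section II collects background, Section III gives the lower bounds, Section IV constructs the commands, and Section V concludes.

**Mathematical Notation.** Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the system and its constraints unless a subscript indicates otherwise. They never depend on the task. We write $\log=\log_2$.

Let $g_s$ be the density of $\mathcal N(0,sI)$, let $P_sf=g_s*f$, and let $\mathcal L=\frac12\sum_i\partial_{X_i}^2$. Under $\mathbb E^0_x$, the process $X$ is a Brownian motion started at $x$. We often use
$$
|\nabla^lP_sf|\lesssim_l s^{-l/2}P_{2s}|f|,\qquad g_s(x+y)\lesssim g_{2s}(x)\quad\text{for }|y|\le\sqrt s. \tag{4}
$$

## II. Background

**Bounded Drifts.** Under any admissible input, $dX=v\,dt+dW$ with $|v|\le\bar v$ for a constant $\bar v$. Where needed, we continue $X$ past the horizon with zero drift. The next lemma records a bound of Aronson type [16] and a consequence of Girsanov's theorem.

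**Lemma II.1** (Proof in Appendix A).

(a) For $0<s\le1$, given $\mathcal F_t$, the increment $X_{t+s}-X_t$ has a density $\lesssim g_{2s}$.

(b) Let $s\le3$ and let $F\ge0$ be a functional of $X_{[t,t+s]}$. Let $\mathbb E',\mathbb E''$ be $\mathbb E[\cdot|\mathcal F_t]$ and $\mathbb E^0_{X_t}$ in either order. Then
$$\mathbb E'F\lesssim(\mathbb E''F^2)^{1/2},\qquad \mathbb E'F\le2\,\mathbb E''F+Cs\,(\mathbb E''F^2)^{1/2}.$$

**Dynamic Programming.** Consider a single integrator. Call a task *smooth* if $\mathcal T\subset\operatorname{int}\mathcal S$ and both sets are closures of smoothly bounded open sets. Put $\mathcal D=\operatorname{int}\mathcal S\setminus\mathcal T$, and let $\tau$ be the exit time from $\mathcal D$.

Let $V(\theta,x)$ be the optimal probability from $x$ with time $\theta$ remaining. It equals $\mathbf 1_{\mathcal T}$ off $\mathcal D$ and at $\theta=0$. By standard theory [17], [18], it is continuous off $\{0\}\times\partial\mathcal T$, is $C^{1,2}$ on $(0,\infty)\times\mathcal D$, and there solves
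$$
\partial_\theta V=\mathcal LV+H(\nabla V),\qquad H(p)=\max_{u\in\mathcal U}B_1u\cdot p. \tag{5}
$$
Itô's formula gives, for every admissible input,
$$
J^\star-J(u)=\mathbb E\int_0^{\tau\wedge1}\big[H(\nabla V)-B_1u_t\cdot\nabla V\big](1-t,X_t)\,dt. \tag{6}
$$

## III. Lower Bounds for Linear Stochastic Systems

We build tasks that hide one bit in each cell of a fine grid. A controller that knows the bits gains a little in every cell it visits. The planner cannot foresee which cells the noise will select, and a command cannot describe them all.

### A. Cluttered Environments

Many small absorbing balls act like a constant absorption rate. This effect is classical [12], [13]. We use the corrector method of [13] to make it uniform over controllers.

**Lemma III.1** (Proof in Appendix B). Let $\lambda>0$. For all small $\ell$, there are disjoint closed balls of equal radius, centered at the points of $\ell(\mathbb Z+\frac12)^d$, whose hitting time $\tau$ satisfies
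$$
\Big|\mathbb E[\varphi(\tau,x_\tau);\tau\le t]-\lambda\,\mathbb E\int_0^{\tau\wedge t}\varphi(r,x_r)\,dr\Big|\lesssim_\lambda\ell\,\|\varphi\|_{C^2} \tag{7}
$$
for all admissible inputs, all $t\le1$ and all $\varphi\in C_b^2$.

We next decide which balls are targets. Let $D=\Pi A_c^{\nu-1}B_c/(\nu-1)!$, and order the coordinates so that $D^\top e_1\neq0$. Put $k_0=2\nu+2$.

On $[0,1)^d$, let $\psi(y)$ be $+1$ or $-1$ according to whether the binary digit sum of $\lfloor2^{k_0}y_1\rfloor$ is even or odd. Let $\psi=0$ elsewhere. This Prouhet–Thue–Morse pattern is a $k_0$-fold finite difference of an indicator function. Hence $\psi=\partial_1^{k_0}\Psi$ for a bounded $\Psi$ supported in the unit cube.

For a cell width $h$ and signs $\sigma\in\{\pm1\}^{\mathbb Z^d}$, let
$$f_\sigma(X)=\sum_i\sigma_i\,\psi(X/h-i).$$
A ball is a target if $f_\sigma=1$ at its center, and an obstacle otherwise. In *task $\sigma$*, the safe set is $\{|X|\le R\}$ minus the interiors of the obstacles. The target set is the union of the target balls contained in it. The time $\tau$ is the same path functional for all $\sigma$.

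Fix $F_0$ with $A_4+B_2F_0$ Hurwitz, and write $\tilde u=u-F_0\xi$. This is bounded for admissible $u$.

**Proposition III.2** (Proof in Appendix C). There are $c_0,c_1>0$ and a continuous vector-valued function $\gamma$ with $|\gamma(y)|\lesssim(1+|y|)^{-d-3}$ such that the following holds. Let $\lambda\ge1$ and $\lambda h^2\le c_0$. For $R$ large enough and $\ell$ small enough, every task $\sigma$ and admissible $u$ satisfy
$$J^\star-J(u)\ge\tfrac12h^{2\nu-1}\big(c_1-G_\sigma(u)\big),$$
where
$$
G_\sigma(u)=\lambda\,\mathbb E\int_0^{\tau\wedge1}\tilde u_t\cdot\sum_i\sigma_i\,\gamma(X_t/h-i)\,dt. \tag{8}
$$

The proof compares $u$ with a smooth, time-invariant state feedback. The bounds below therefore also hold against the narrower controller class in the problem statement of [1].

### B. Limits of the Command Interface

By (8), a near-optimal input must be correlated with the hidden signs. Few commands allow only a weak correlation.

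**Theorem III.3** (Proof in Appendix D). For every system (1), all $N\ge1$ and all $M\ge2$,
$$\varepsilon^\star(N,M)\ge c\,\big(N^{-1/2}(\log M)^{-1/d}\big)^{2\nu-1}.$$

For the quadcopter, a worst-case loss of at most $\varepsilon$ thus requires $M\ge\exp(c\,\varepsilon^{-2/7}/N)$, whatever references, weights and terminal sets are used.

The task behind this theorem is mostly decided within one period. One might hope to do better by sending more bits at the start, or by triggering commands on events. The next result limits all such schemes. A planner with at most $2^K$ possible transcripts, timing included, produces an input that coincides on each sample path with one of $2^K$ fixed input processes.

**Theorem III.4** (Proof in Appendix D). Fix $2^K$ input processes for (1), with $K\ge2$. There is a task on which every admissible input that coincides on each sample path with one of them satisfies
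$$
J^\star-J(u)\ge c\begin{cases}K^{-(2\nu-1)/2},&d\ge3,\\ (K\log K)^{-(2\nu-1)/2},&d=2.\end{cases}
$$

## IV. Matching Commands for Single Integrators

Let $n_{\rm d}=0$. By (6), it suffices for a command to describe $\nabla V$ near the current state. The difficulty is that $\nabla V$ has no bound uniform over tasks. We bound it scale by scale in terms of the probability of leaving $\mathcal D$ soon. A trajectory leaves $\mathcal D$ for the first time only once, so these bounds have small time integrals.

### A. Task-Independent Error Bounds

Fix a smooth task, and let $\tau$ again be the exit time from $\mathcal D$. Let $q_s(x)=\mathbb P^0_x(\tau\le s)$, which equals $1$ off $\mathcal D$. The Markov property gives $P_rq_s\le q_{r+s}$. Define
$$
m_s=s+\int_1^\infty\big(\rho^{-5/4}+\sqrt s\,\rho^{-1/2}\big)\,q_{s\rho}\,\frac{d\rho}\rho,\qquad
\mathcal E_s(\theta,x)=\frac{P_sm_s(x)}{\sqrt s}+\sqrt{\frac s\theta}. \tag{9}
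$$
We call $\mathcal E_s$ the *envelope*. The smoothed gradient and its detail at scale $s$ are
$$
Z_s(\theta)=\nabla P_sV\big(\theta-\min(s,\theta/4),\cdot\big),\qquad Y_s=Z_s-Z_{4s}. \tag{10}
$$
On $\mathcal D$ we have $Z_s\to\nabla V$ as $s\to0$.

**Lemma IV.1** (Proof in Appendix E). Let $s>0$, $0<\theta\le\theta'\le1$ and $a=\theta'-\theta$. Constants may depend on the derivative order $l\ge0$.

(a) The envelope changes by at most a constant factor if $s$ or $\theta$ is doubled, or if $x$ moves by at most $\sqrt s$. Moreover, $\mathcal E_r\lesssim(r/s)^{3/4}\mathcal E_s$ for $r\ge s$.

(b) If $a\le\theta$, then
$$s^{l/2}|\nabla^lY_s(\theta)|\lesssim\mathcal E_s(\theta),\qquad s^{l/2}|\nabla^l(Y_s(\theta')-Y_s(\theta))|\lesssim\frac a\theta\,\mathcal E_s(\theta).$$

(c) The first bound in (b) holds for $Z_s$ when $l\ge2$. The second holds for $Z_s$ with $a/\min(s,\theta)$ in place of $a/\theta$.

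(d) If $a\le s$ and $x'=x+\sqrt s\,y$, then with $p=Z_s(\theta',x)$ and $Q=\sqrt s\,\nabla Z_s(\theta',x)$,
$$|Z_s(\theta,x')-p-Qy|+|\sqrt s\,\nabla Z_s(\theta,x')-Q|\lesssim e^{C|y|}\mathcal E_s(\theta',x).$$

For $t\in[t_k,t_{k+1})$, put $y_t=(X_t-X_{t_k})/\sqrt\Delta$. For a function $f(\theta,x)$, put
$$\langle f\rangle=\Delta\sum_{k<N}\mathbb E\big[f(1-t_k,X_{t_k});\,t_k<\tau\big].$$

**Lemma IV.2** (Proof in Appendix F). Under every admissible input, $\langle\mathcal E_s\rangle\lesssim\sqrt s$ for $\Delta\le s\le1$. For all $s\le1$,
$$\mathbb E\int_0^{\tau\wedge1}\big[(1+|y_t|)^6+(1-t)^{-1/4}\big]\,\mathcal E_s(1-t,X_t)\,dt\lesssim\sqrt s.$$

The affine part $p+Qy$ can be far larger than the envelope. It matters only near a surface on which the optimal input switches, and the next lemma controls that contribution. Let
$$\Phi(\alpha,b)=\frac{|\alpha|^3}{(|\alpha|+|b|)^2},\qquad \alpha\in\mathbb R^d,\ b\in\mathbb R,\qquad \Phi(0,0)=0.$$

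**Lemma IV.3** (Proof in Appendix G). Let $\mathbf e=B_1(u-u')$ for vertices $u,u'$ of $\mathcal U$, and let $\Phi_s=\Phi(\sqrt s\,\nabla(\mathbf e\cdot Z_s),\mathbf e\cdot Z_s)$. Under every admissible input, $\langle\Phi_\Delta\rangle\lesssim\sqrt\Delta$.

### B. Construction of the Commands

A command lists rounded local polynomial approximations of the details $Y_s$, down to cells of width $2^{-n}\sqrt\Delta$. Multiscale coding of this kind is standard [14], and the same exponent $d$ appears in the $W^{1,1}$ entropy of solutions to first-order Hamilton–Jacobi equations [15]. Here each polynomial is stored relative to the local envelope. By Lemma IV.1(a), the envelope itself costs a bounded number of bits per cell on average.

**Theorem IV.4** (Proof in Appendix H). Let $n_{\rm d}=0$ and $d\ge2$. There is a constant $M_0$ such that, for all $N\ge1$ and $M\ge M_0$, there are $M$ Borel feedback laws
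$$u_t=\pi_a(t-t_k,\,X_t-X_{t_k}),\qquad t\in[t_k,t_{k+1}),$$
with the following property. On every task, some planner that chooses $a_k$ as a function of $(k,X_{t_k})$ achieves
$$J^\star-J\le C\,N^{-1/2}(\log M)^{-1/d}.$$

### C. Design Remarks

**Corollary IV.5.** For single integrators with $d\ge2$, all $N\ge1$ and all $M\ge M_0$,
$$\varepsilon^\star(N,M)\asymp N^{-1/2}(\log M)^{-1/d}.$$

This combines Theorems III.3 and IV.4. It has three consequences for single integrators.

- Once $N\varepsilon^2$ is below a constant, the smallest command set with loss $\varepsilon$ has $\log M\asymp(N\varepsilon^2)^{-d/2}$.
- Memory of earlier periods does not improve the order. The lower bound allows such memory, and the construction does not use it.
- For $d\ge3$, taking $M=M_0$ and $N\asymp\varepsilon^{-2}$ uses $O(\varepsilon^{-2})$ bits. By Theorem III.4, no schedule needs fewer in order.

These are worst-case statements. The hard tasks contain many small balls, which in the plane are exponentially small in $1/\ell^2$. The commands of Theorem IV.4 are general feedback laws, and we do not claim that a quadratic tracking MPC realizes them. That theorem bounds the size of the interface and does not bound the planner's computation.

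## V. Conclusion

Hiding the obstacles from the feedback layer has a cost that no choice of tracker or planner removes. For the systems (1) at a fixed update rate, the command set must grow exponentially in a power of the inverse worst-case loss. For single integrators, we determined the trade-off between update rate and command set up to constant factors.

We do not know whether the exponent $2\nu-1$ is tight when $n_{\rm d}>0$, which includes the quadcopter. The rate for tasks with a prescribed minimum feature size is also not determined here.

## Appendix A: Proof of Lemma II.1

(a) Let $\kappa(r)=\epsilon+r+\frac23r^{3/2}$ and $\phi(r,x)=e^{(d+\bar v^2)\sqrt r}g_{\kappa(r)}(x)$. Since $\kappa\ge r$,
$$
\frac{\partial_r\phi-\mathcal L\phi}{\phi}=\frac{d+\bar v^2}{2\sqrt r}+\sqrt r\Big(\frac{|x|^2}{2\kappa^2}-\frac d{2\kappa}\Big)\ge\frac{\bar v|x|}\kappa=\frac{\bar v|\nabla\phi|}\phi .
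$$
So $\phi(s-r,X_{t+r}-y)$ is a supermartingale in $r$. This gives $\mathbb E[g_\epsilon(X_{t+s}-y)|\mathcal F_t]\lesssim g_{\kappa(s)}(X_t-y)$. Let $\epsilon\to0$, so that $s\le\kappa(s)\le2s$.

(b) The Girsanov density $\varrho$ over an interval of length $s\le3$ satisfies $\|\varrho-1\|_4\lesssim\sqrt s$, in either direction. Apply Cauchy–Schwarz, first directly and then after using $\varrho\le2+(\varrho-1)^2$. ∎

## Appendix B: Proof of Lemma III.1

Let $\Theta$ be a periodic solution of $\mathcal L\Theta=1-\sum_z\delta_z$, with poles $z\in(\mathbb Z+\frac12)^d$. Near a pole, $\Theta$ is the radial fundamental solution plus a smooth function. It tends to $+\infty$ there because $d\ge2$.

The function $|\Theta|+|\nabla\Theta|$ is periodic, locally integrable and bounded near $0$. Hence $\sup_rP_r(|\Theta|+|\nabla\Theta|)(0)<\infty$. Put $w=\lambda\ell^2\Theta(\cdot/\ell)$. Lemma II.1(a) gives
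$$\mathbb E\big[(|w|+|\nabla w|)(X_r)\big]\lesssim\lambda\ell\qquad(r\le1).$$

Choose the radius at which the singular part of $w$ equals $1$. It is $o(\ell)$, so the balls are disjoint. On their boundaries, $w=1+O(\lambda\ell^2)$. Outside them, $\mathcal Lw=\lambda$.

Before $\tau$, the drift of $w(X_r)\varphi(r,x_r)$ is therefore $\lambda\varphi+O((|w|+|\nabla w|)\|\varphi\|_{C^2})$. Apply Itô's formula up to $\tau\wedge t$. The initial value, the terminal value on $\{\tau>t\}$ and the drift error all contribute $O_\lambda(\ell\|\varphi\|_{C^2})$. This proves (7). ∎

## Appendix C: Proof of Proposition III.2

Here $o(1)$ refers to $\ell\to0$ with $h$ and $\lambda$ fixed. It is uniform in $u$ and $\sigma$.

*Step 1: Reduction to a running reward.* Taking $\varphi(r,x)=e^{\lambda r}$ in (7) gives, uniformly in $t\le1$,
$$\mathbb P(\tau>t)=e^{-\lambda t}+o(1). \tag{11}$$
In particular, $\lambda\mathbb E(\tau\wedge1)=1-e^{-\lambda}+o(1)$.

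Choose $R$ so that $\sup_{t\le1}|X_t|\le R-1$ with probability at least $1-h^{2\nu}$. A path that touches a ball almost surely enters it at once. So on this event, success means that $\tau\le1$ and the first ball hit is a target.

Bound $f_\sigma$ above and below by smooth functions that equal $+1$ and $-1$, respectively, near all stripe boundaries, and that agree with $f_\sigma$ outside an $\epsilon$-neighborhood of these boundaries. By Lemma II.1(a), the expected time in this neighborhood tends to zero with $\epsilon$, uniformly in $u$. Applying (7) to the two bounds yields
$$
J(u)=\frac{1-e^{-\lambda}}2+\frac\lambda2\,\mathbb E\int_0^{\tau\wedge1}f_\sigma(X_t)\,dt+O(h^{2\nu})+o(1). \tag{12}
$$

*Step 2: Dependence on the input.* Let $A=A_c+B_c[0\ \ F_0]$, so that $x$ has drift $Ax+B_c\tilde u$. For smooth $f$ that is bounded with bounded derivatives, let
$$\chi_f(t,x)=\int_0^{1-t}e^{-\lambda s}(P_sf)(\Pi e^{As}x)\,ds.$$
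Since $A\Pi^\top=0$, this function solves $\partial_t\chi+Ax\cdot\nabla\chi+\mathcal L\chi=\lambda\chi-f$, with $\chi(1,\cdot)=0$.

Apply Itô's formula up to $\tau\wedge1$. By (7), the terminal term cancels the integral of $\lambda\chi_f$, which leaves
$$
\mathbb E\int_0^{\tau\wedge1}f(X_t)\,dt=\chi_f(0,0)+\mathbb E\int_0^{\tau\wedge1}\tilde u_t\cdot B_c^\top\nabla\chi_f(t,x_t)\,dt+o(1). \tag{13}
$$
Here
$$B_c^\top\nabla\chi_f=\int_0^{1-t}e^{-\lambda s}(\Pi e^{As}B_c)^\top(\nabla P_sf)(\Pi e^{As}x)\,ds. \tag{14}$$

Identity (13) extends to the family $\{f_\sigma\}$ and to any bounded, uniformly equicontinuous family. To see this, apply it to $P_\epsilon f$. As $\epsilon\to0$, the left side converges uniformly by Lemma II.1(a). The functions $\chi$ and $\nabla\chi$ converge uniformly because $|\nabla^lP_s(f-P_\epsilon f)|\lesssim s^{-l/2}\min(1,\epsilon/s)$ for $l=0,1$.

*Step 3: The leading term.* Since $\psi=\partial_1^{k_0}\Psi$,
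$$|\nabla^lP_sf_\sigma|\lesssim s^{-l/2}\min\big(1,(h/\sqrt s)^{k_0}\big),\qquad l=1,2.$$
Feedback preserves the first nonzero Markov parameter, so $\Pi e^{As}B_c=s^{\nu-1}D+O(s^\nu)$. Also $\Pi e^{As}x=X+O(s)$ for $\xi\in\mathcal G$.

In (14), replace these two expressions by their leading terms and replace $e^{-\lambda s}$ by $1$. The error is $O(h^{2\nu}+\lambda h^{2\nu+1})$. Extending the integral to infinity adds
$$O\big(h^{2\nu-1}\min(1,h^3(1-t)^{-3/2})\big),$$
whose integral over $t$ is $O(h^{2\nu+1})$. What remains is $h^{2\nu-1}\gamma_\sigma(X/h)$, where
$$\gamma=D^\top\int_0^\infty s^{\nu-1}\nabla P_s\psi\,ds,\qquad\gamma_\sigma=\sum_i\sigma_i\gamma(\cdot-i).$$

The integral defining $\gamma$ converges uniformly. For large $|y|$ we have $|\nabla P_s\psi(y)|\lesssim s^{-(d+k_0+1)/2}e^{-c|y|^2/s}$, which gives the stated decay. By (12) and (13), for a number $j_\sigma$ independent of $u$,
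$$J(u)=j_\sigma+\tfrac12h^{2\nu-1}\big(G_\sigma(u)+O(h+\lambda h^2)\big)+o(1). \tag{15}$$

*Step 4: A controller that knows the signs.* Let $\beta=\mathcal L^\nu\beta_0$, where $\beta_0$ is smooth, takes values in the input space, and has compact support in $(0,1)^d$. Integration by parts in $s$ gives $\int_0^\infty s^{\nu-1}P_s\beta\,ds=(-1)^\nu(\nu-1)!\,\beta_0$. Hence
$$\int\beta\cdot\gamma(\cdot-i)=(-1)^{\nu+1}(\nu-1)!\int\psi(\cdot-i)\operatorname{div}(D\beta_0).$$
This vanishes for $i\ne0$. The distribution $D^\top\nabla\psi$ is nonzero in the open cube, so $\beta_0$ can be chosen to make the value $1$ for $i=0$.

Put $\beta_\sigma=\sum_i\sigma_i\beta(\cdot-i)$ and
$$u^\sigma=F_0\xi+\eta\,\beta_\sigma(X/h).$$
Since $A_4+B_2F_0$ is Hurwitz, $|\xi|+|u^\sigma|\lesssim\eta$. A small constant $\eta$ thus makes $u^\sigma$ admissible.

The function $f=(\beta_\sigma\cdot\gamma_\sigma)(\cdot/h)-1$ is bounded and has mean zero on every cell. So $|\nabla^lP_sf|\lesssim s^{-l/2}\min(1,h/\sqrt s)$ for $l=0,1$. It follows that $\lambda|\chi_f|\lesssim h\sqrt\lambda$ and $|\nabla\chi_f|\lesssim\sqrt h$. By (13),
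$$G_\sigma(u^\sigma)\ge\eta\big(1-e^{-\lambda}-Ch\sqrt\lambda-C\sqrt h\big)-o(1)\ge\eta/2$$
for small $c_0$ and $\ell$. Subtract (15) for $u$ from (15) for $u^\sigma$. After decreasing $c_0$ and $\ell$ again, the claim holds with $c_1=\eta/4$. ∎

## Appendix D: Proofs of Theorems III.3 and III.4

Let the signs $\sigma_i$ be independent and uniform.

*Theorem III.3.* Fix an inner layer. For constants $L>1$ and $\kappa>0$ chosen below, let
$$\lambda=LN,\qquad h=\kappa N^{-1/2}(\log M)^{-1/d}.$$
By (11), the times $t<\Delta/L^2$ and $t>\Delta$ contribute at most $C(1/L+e^{-L})+o(1)$ to (8), for every planner.

On the remaining interval, the input process is determined by the first command $a$, which is deterministic given the task. This interval contributes $\sum_i\sigma_iw_i(a)$, where
$$w_i(a)=\lambda\,\mathbb E\int_{\Delta/L^2}^{\Delta}\mathbf 1_{t<\tau}\,\tilde u_t\cdot\gamma(X_t/h-i)\,dt$$
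does not depend on $\sigma$.

The decay of $\gamma$ gives $\sum_i|w_i(a)|\lesssim L$. Lemma II.1(a) gives
$$|w_i(a)|\lesssim Lh^d(\Delta/L^2)^{-d/2}=L^{d+1}\kappa^d/\log M.$$
The sub-Gaussian maximal inequality now yields
$$\mathbb E_\sigma\max_{a\le M}\sum_i\sigma_iw_i(a)\le\sqrt{2\ln M}\,\max_a\|w(a)\|_2\lesssim(L^{d+2}\kappa^d)^{1/2}.$$

Choose $L$ large, then $\kappa$ small, then $\ell$ small. Then $\lambda h^2\le L\kappa^2\le c_0$, and some $\sigma$ has $G_\sigma(u)\le c_1/2$ for all planners. Proposition III.2 gives a loss of at least $c_1h^{2\nu-1}/4$. ∎

*Theorem III.4.* Let $\lambda=1$. For fixed $h,R,\ell$, the signs produce finitely many distinct tasks. For each of them, pick any input allowed by the theorem. Let $a=a(\sigma,W)$ be the least index of a fixed process with which it coincides. Then
$$I_i=\int_0^{\tau\wedge1}\tilde u_t\cdot\gamma(X_t/h-i)\,dt$$
is a function of $(W,a)$.

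We use an information bound in the manner of [19]. Pinsker's inequality and the independence of the signs from each other and from $W$ give
$$\sum_i\mathbb E\big(\mathbb E[\sigma_i|W,a]\big)^2\le2\sum_i\mathrm I(\sigma_i;W,a)\le2\,\mathrm I(\sigma;a\,|\,W)\le2K\ln2,$$
where $\mathrm I$ is mutual information in nats.

For each $\sigma$, the decay of $\gamma$ and Lemma II.1(a) give
$$\mathbb E\sum_iI_i^2\lesssim\int_0^1\!\!\int_0^1\mathbb E\Big(1+\frac{|X_t-X_s|}h\Big)^{-d-3}ds\,dt\lesssim\int_0^1\min(1,h^dr^{-d/2})\,dr.$$
The last integral is $O(h^2)$ for $d\ge3$ and $O(h^2\log(1/h))$ for $d=2$.

Take $h=\kappa K^{-1/2}$ in the first case and $h=\kappa(K\log K)^{-1/2}$ in the second. For small $\kappa$, Cauchy–Schwarz gives
$$\mathbb E_\sigma G_\sigma=\mathbb E\sum_i\mathbb E[\sigma_i|W,a]\,I_i\le c_1/2.$$
The average loss is thus at least $c_1h^{2\nu-1}/4$, whichever inputs were picked. If every task allowed an input with smaller loss, picking those inputs would contradict this. ∎

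## Appendix E: Proof of Lemma IV.1

We first compare solutions in $\mathcal D$ with the free heat flow.

**Lemma E.1.** Let $\theta_1\le1$ and let $w:(0,\theta_1]\times\mathbb R^d\to[-1,1]$ be Borel. Suppose that on $(0,\theta_1]\times\mathcal D$ it is $C^{1,2}$ and $|\partial_\theta w-\mathcal Lw|\le\bar v|\nabla w|$. Then, for $s\le\theta/2$,
$$|w(\theta)-P_sw(\theta-s)|\lesssim m_s+s/\sqrt\theta.$$

*Proof.* Put $\Gamma_s=\int_s^\infty q_r\,r^{-3/2}dr$. Let $\Lambda$ be the least constant with $|\nabla w|\le\Lambda(\theta^{-1/2}+\Gamma_0)$ on $(0,\theta_1]\times\mathcal D$.

This constant is finite. Indeed, the interior gradient estimate [18] gives $|\nabla w|\lesssim\theta^{-1/2}+1/\operatorname{dist}(x,\partial\mathcal D)$, and smoothness of the boundary gives $\Gamma_0\ge c_{\mathcal D}/\operatorname{dist}(x,\partial\mathcal D)$. We show that $\Lambda$ is bounded independently of $\mathcal D$.

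The Markov property gives
$$\mathbb E_x^0\int_0^{s\wedge\tau}q_r(X_t)\,dt=\int_0^s\mathbb P^0_x(t<\tau\le t+r)\,dt\le\min(r,s)\,q_{r+s}(x).$$
Integrating against $r^{-3/2}dr$ yields $\mathbb E^0_x\int_0^{s\wedge\tau}\Gamma_0(X_t)\,dt\lesssim s\Gamma_s(x)$. Itô's formula, localized inside $\mathcal D$, then gives
$$|w(\theta)-P_sw(\theta-s)|\le2q_s+C\Lambda s(\theta^{-1/2}+\Gamma_s). \tag{16}$$
Off $\mathcal D$ this holds because $q_s=1$.

Let $s_0=\min(\epsilon,\theta/2)$ and $s_j=2^{-j}s_0$. On $\mathcal D$,
$$\nabla w(\theta)=\nabla P_{s_0}w(\theta-s_0)+\sum_{j\ge1}\nabla P_{s_j}\big[w(\theta-s_j)-P_{s_j}w(\theta-2s_j)\big].$$
Apply (4) and (16), together with $P_{2s}q_s\le q_{3s}$, $P_{2s}\Gamma_s\lesssim\Gamma_s$ and $\sum_jq_{3s_j}/\sqrt{s_j}\lesssim\Gamma_0$. The result is
$$\Lambda\le C\epsilon^{-1/2}+C\sqrt\epsilon\,\Lambda.$$
A small constant $\epsilon$ gives $\Lambda\lesssim1$. Since $q_s+s\Gamma_s\lesssim m_s$, the claim follows from (16). ∎

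*Part (a).* By (9), $m_s$ increases with $s$, and $P_rm_s\le m_{2s}$ for $r\le s$. Substituting $t=s\rho$ shows that $m_r\le(r/s)^{5/4}m_s$ for $r\ge s$.

Write $\mu_s=P_sm_s$. For $r\ge s$,
$$\mu_r\le P_sm_{2r}\lesssim(r/s)^{5/4}\mu_s.$$
For $|x-x'|\le\sqrt s$, (4) gives $\mu_s(x')\lesssim\mu_{2s}(x)\lesssim\mu_s(x)$. These bounds prove (a).

*A time estimate.* Lemma II.1(b) gives $V(\theta)\le2q_\theta+C\theta\lesssim m_\theta$ for $\theta\le3$. Now let $\theta\le1$, $a\le2\theta$ and $w=V(\cdot+a)-V\ge0$.

For $s\in[\theta/4,\theta/2]$, dynamic programming and Lemma II.1(a) give
$$w(\theta,x)\le\sup_u\mathbb E_x\,w(\theta-s,X_s)\lesssim P_\theta w(\theta-s)(x).$$
Average over $s$ and use $\int_{\theta/2}^{3\theta/4}w(r)\,dr\le aV(3\theta)$. This gives
$$0\le V(\theta+a)-V(\theta)\lesssim\frac a\theta\min(1,m_\theta). \tag{17}$$
The same argument without control gives $q_{\theta+a}-q_\theta\lesssim a/\theta$ for $\theta\le2$.

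*Part (b).* Suppose that $s\le\theta/16$. Then
$$Y_s(\theta)=\nabla P_s\big[V(\theta-s)-P_{3s}V(\theta-4s)\big],$$
and the same formula holds at $\theta'$. Apply Lemma E.1 to $V$ and to
$$r\mapsto\frac{c\theta}a\big[V(r+\theta/2+a)-V(r+\theta/2)\big],\qquad 0<r\le\theta/2.$$
The latter function is bounded by $1$ by (17). Both satisfy the differential inequality, because $H$ is $\bar v$-Lipschitz and $H(0)=0$. Now (4) and $P_{2s}m_{3s}\lesssim\mu_s$ give (b).

Suppose instead that $s>\theta/16$. Then (4), the bound $V(\theta)\lesssim m_\theta$ and (17) give directly
$$s^{l/2}|\nabla^lZ_s(\theta)|\lesssim\frac{\mu_s}{\sqrt s},\qquad s^{l/2}|\nabla^l(Z_s(\theta')-Z_s(\theta))|\lesssim\frac a\theta\frac{\mu_s}{\sqrt s}. \tag{18}$$
Applying this at $s$ and $4s$ proves (b).

*Part (c).* Write $Z_s=\sum_{r=s,4s,\dots}Y_r$. For $l\ge2$, the series $\sum_r(s/r)^{l/2}(r/s)^{3/4}$ converges, which gives the first bound.

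For the second, stop at the first scale $r_*>\theta/16$ and apply (18) to $Z_{r_*}$. The total is $\lesssim(a/\theta)(r_*/s)^{3/4}\mathcal E_s$. Either $r_*=s$ or $s<r_*\le\theta/4$, and the claim follows in both cases.

*Part (d).* Iterating (a) gives $\mathcal E_s(\theta',x')\lesssim e^{C|y|}\mathcal E_s(\theta',x)$, and the same bound along the segment from $x$ to $x'$. If $s\le\theta'/16$, use Taylor's formula at time $\theta'$ and then shift the time, both by (c). Otherwise, bound each term separately by the first estimate in (18). ∎

## Appendix F: Proof of Lemma IV.2

We have $\mathcal E_s\lesssim m_s/\sqrt s+\sqrt{s/\theta}$. The last term, and the term $s$ in $m_s$, contribute $O(\sqrt s)$ to both quantities. Also,
$$\int_1^\infty\big(\rho^{-5/4}+\sqrt s\,\rho^{-1/2}\big)\min(s\rho,1)\,\frac{d\rho}\rho\lesssim s.$$
It therefore suffices to prove both bounds with $q_r$ in place of $\mathcal E_s$ and $\min(r,1)$ in place of $\sqrt s$, for $r\ge s$. The case $r>1$ is trivial.

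Let $r\le1$. On $\{t<\tau\}$, Lemma II.1(b) gives
$$q_r(X_t)\le2\,\mathbb P(\tau\le t+r\,|\,\mathcal F_t)+Cr.$$
At most $r/\Delta+1$ indices $k$ satisfy $t_k<\tau\le t_k+r$. Hence
$$\langle q_r\rangle\lesssim r\qquad(r\ge\Delta), \tag{19}$$
which proves the first bound. For the second, it remains to integrate each weight against $\mathbf 1\{t<\tau\le t+r\}$.

*The time weight.* The integral is $\lesssim r|1-\tau|^{-1/4}\mathbf 1_{\tau\le2}$. Without control, $\tau$ has a bounded density on $[\frac12,2]$, by the sentence after (17). So $\mathbb E^0_0|1-\tau|^{-1/2}\lesssim1$, and Lemma II.1(b) bounds the expected integral by $Cr$.

*The space weight.* Let $r'=\max(r,\Delta)$, and let $\Omega$ be the supremum of $1+|y_t|$ over period $k$. This period contributes at most
$$\min(r,\Delta)\,\mathbb E[\Omega^6;\,t_k<\tau\le t_k+2r'].$$
We claim that, for a large constant $L$ and a period starting at time $0$,
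$$\mathbb E^0_x[\Omega^6;\tau\le2r']\lesssim q_{(L+2)r'}(x). \tag{20}$$
Given this, Lemma II.1(b) and (19) bound the sum over periods by $C\min(r,\Delta)\,r'/\Delta=Cr$.

To prove (20), let $j\ge1$ and $b\in[j,j+1]$. Let $T_b$ be the first time at which $|X-x|=b\sqrt\Delta$. On $\{\Omega\ge2j+2\}$ we have $T_b\le\Delta$. Split $\{\Omega\ge2j+2,\ \tau\le2r'\}$ into two parts.

- If $\tau\le T_b$, the path moves at least $j\sqrt\Delta$ within time $\Delta$ after $\tau$. This part has probability $\lesssim e^{-cj^2}q_{2r'}(x)$.
- If $T_b<\tau$, use the strong Markov property at $T_b$ and rotation invariance. This part has probability at most $Ce^{-cj^2}$ times the mean of $q_{2r'}$ over the sphere of radius $b\sqrt\Delta$ around $x$.

Averaged over $b$, these spherical means are
$$\lesssim_Le^{(j+1)^2/(2L)}P_{L\Delta}q_{2r'}(x)\le e^{(j+1)^2/(2L)}q_{(L+2)r'}(x).$$
For large $L$, the whole event thus has probability $\lesssim e^{-cj^2/2}q_{(L+2)r'}(x)$. Summing over $j$ with weights $(2j+4)^6$, and adding the event $\{\Omega<4,\ \tau\le2r'\}$, proves (20). ∎

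## Appendix G: Proof of Lemma IV.3

We use an iteration over scales of Campanato type. The function $\Phi$ is Lipschitz, and $\Phi_s\lesssim s^{-1/2}$ by (4).

Let $L$ be a power of two. Let $s=L^{2j}\Delta\le1$ with $j\ge1$, and put $s'=s/L^2$. The terms of $\langle\Phi_{s'}\rangle$ with $t_k<s$ sum to $O_L(\sqrt s)$.

For $t_k\ge s$, the time $t=t_k-s$ is again an update time. Let $(\alpha,b)$ be the arguments of $\Phi$ in $\Phi_s(1-t,X_t)$, and let $y=(X_{t_k}-X_t)/\sqrt s$. Lemma IV.1(a), (b) and (d) give
$$\Phi_{s'}(1-t_k,X_{t_k})\le\Phi(\alpha/L,\,b+\alpha\cdot y)+C_L\mathcal E_s(1-t_k,X_{t_k})+Ce^{C|y|}\mathcal E_s(1-t,X_t).$$

The first term on the right vanishes if $\alpha=0$. Otherwise, by Lemma II.1(a), its conditional mean given $\mathcal F_t$ is
$$\lesssim\frac{|\alpha|}L\int_{\mathbb R}\frac{e^{-z^2/4}\,dz}{\big(1+L\big|z+b/|\alpha|\big|\big)^2}\lesssim\frac{|\alpha|}{L^2}\Big(1+\frac{|b|}{|\alpha|}\Big)^{-2}=\frac{\Phi(\alpha,b)}{L^2}.$$
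Since $\{t_k<\tau\}\subseteq\{t<\tau\}$, Lemma IV.2 yields
$$\langle\Phi_{s'}\rangle\le C_0L^{-2}\langle\Phi_s\rangle+C_L\sqrt s,$$
with $C_0$ independent of $L$. Fix $L\ge2C_0$. Then
$$\langle\Phi_{s'}\rangle/\sqrt{s'}\le\tfrac12\langle\Phi_s\rangle/\sqrt s+C.$$
This ratio is bounded at the largest scale $L^{2j}\Delta\le1$ with $j\ge0$, because that scale exceeds $L^{-2}$. By induction it is bounded at $\Delta$. ∎

## Appendix H: Proof of Theorem IV.4

We first treat smooth tasks. For each integer $n\ge0$, we construct commands of $O(2^{nd})$ bits with loss $O(2^{-n}\sqrt\Delta)$.

*Step 1: Decomposition.* Fix a period $k$. Let $p$ and $Q$ be as in Lemma IV.1(d), with $s=\Delta$ and base point $(1-t_k,X_{t_k})$. Let $\bar E=\mathcal E_\Delta(1-t_k,X_{t_k})$ and $y=(x-X_{t_k})/\sqrt\Delta$. On $\mathcal D$,
$$\nabla V=p+Qy+\sum_{j\ge0}U_j,\qquad U_0=Z_\Delta-p-Qy,\qquad U_j=Y_{4^{-j}\Delta}\quad(j\ge1).$$

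Each period except the last forms one time window, with index $i=0$. The last is split into the windows $2^{-i-1}\Delta<\theta\le2^{-i}\Delta$, $i\ge0$. One bit records which case applies. Every window has length at most $\min(\Delta,\theta)$ for each $\theta$ in it.

A *block* is a window times a cube $\{y\in z+[0,1)^d\}$, with $z\in\mathbb Z^d$. Its weight is
$$\omega=2^{i/12}(1+|z|)^2.$$
Then $\sum_{\rm blocks}\omega^{-d}\lesssim1$, and $\omega^{3/2}\lesssim(1+|y|)^6+\theta^{-1/4}$ on each block.

On a block, let $E_0=2^{i/2}e^{C|z|}\bar E$ and $E_j=\mathcal E_{4^{-j}\Delta}$ for $j\ge1$. A *level-$j$ cell* is the window times one of the $2^{jd}$ dyadic subcubes.

By Lemma IV.1, $E_j$ is constant up to a bounded factor on such a cell. After the cell is rescaled to unit size, the spatial derivatives of $U_j$ of orders $0$ to $8d$, and its Lipschitz constant in time, are all $\lesssim E_j$.

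*Step 2: Encoding the details.* Let $\delta_j=(\omega2^{j-n})^{3/2}$. If $\delta_j\ge1$, approximate $U_j$ by zero on the block. Otherwise, record two items for each level-$j$ cell.

The first item is an integer $\iota$ with $2^\iota\bar E\asymp E_j$. It satisfies $|\iota|\lesssim1+|z|+i+j$. For $j\ge2$, it differs by $O(1)$ from the integer of the parent cell, so it costs $O(1)$ bits. For $j\le1$ we write it out. Encoded blocks have $|z|\le2^{n/2}$ and $i\le12n$, so this costs $O(2^{nd})$ bits in total.

The second item is an approximation of $U_j/(2^\iota\bar E)$ to accuracy $O(\delta_j)$. Use $O(1/\delta_j)$ sampling times. At each one, use Taylor polynomials of degree below $8d$ on subcubes of relative side $\asymp\delta_j^{1/(8d)}$. Round their coefficients to multiples of $\delta_j$. This costs $O(\delta_j^{-9/8}\log(2/\delta_j))=O(\delta_j^{-5/4})$ bits.

Since $d\ge2>15/8$, the total over all cells is
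$$\lesssim\sum_{\rm blocks}\ \sum_{j:\,\omega2^j<2^n}2^{jd}(\omega2^{j-n})^{-15/8}\lesssim\sum_{\rm blocks}(2^n/\omega)^d\lesssim2^{nd}.$$
The format of this string does not depend on the task. The string determines a vector field $\hat U(t-t_k,y)$ with
$$\Big|\bar E\hat U-\sum_jU_j\Big|\lesssim\mathrm{Err}:=\sum_j\min(1,\delta_j)E_j,\qquad|\hat U|\le\exp(C2^{n/2}).$$
The second bound follows from the bound on $\iota$.

*Step 3: Encoding the switching decisions.* For each pair of vertices of $\mathcal U$, take $\mathbf e$ as in Lemma IV.3. Put
$$\zeta=\mathbf e\cdot\nabla V,\qquad b=\mathbf e\cdot p,\qquad\alpha=Q^\top\mathbf e,\qquad\Lambda=\max(|b|,|\alpha|,\bar E).$$
Record $(b,\alpha,\bar E)/\Lambda$, rounded toward zero to $\lceil C'2^{n/2}\rceil$ binary places. Call the result $(\hat b,\hat\alpha,\hat E)/\Lambda$. The inner layer can then evaluate the sign of
$$\hat\zeta=\hat b+\hat\alpha\cdot y+\hat E\,\mathbf e\cdot\hat U.$$
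Write $\Upsilon=1+|y|$. For large $C'$,
$$|\hat\zeta-\zeta|\lesssim2^{-n}\Lambda\Upsilon+\mathrm{Err}.$$

Let $S=C\sum_jE_j$, with $C$ so large that $S$ bounds $\bar E$, $|\mathbf e\cdot\sum_jU_j|$ and $|\bar E\,\mathbf e\cdot\hat U|$. If $|b|>|\alpha|\Upsilon+S$, then $\Lambda=|b|$ and $\hat b=b$. In that case both $\zeta$ and $\hat\zeta$ have the strict sign of $b$.

So $\zeta\hat\zeta\le0$ implies $|b|\le\Lambda\le|\alpha|\Upsilon+S$. There are two cases.

- If $|\alpha|\Upsilon\le S$, then $\Lambda\le2S$.
- Otherwise $|b|\le\Lambda\le2|\alpha|\Upsilon$, which gives $\Lambda\lesssim\Upsilon^3\Phi(\alpha,b)$.

Since $\zeta\hat\zeta\le0$ also implies $|\zeta|\le|\hat\zeta-\zeta|$, we obtain
$$|\zeta|\,\mathbf 1\{\zeta\hat\zeta\le0\}\lesssim2^{-n}\Upsilon^4\Big(\Phi(\alpha,b)+\sum_jE_j\Big)+\mathrm{Err}. \tag{21}$$

The feedback law scans the vertices in a fixed order. It keeps the winner of each comparison according to $\hat\zeta$, and applies the last winner. The integrand of (6) is then at most the sum of the left side of (21) over all pairs. Unused strings are decoded as $u=0$. With a bounded Borel drift and additive Brownian noise, the closed loop has a unique strong solution [20].

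*Step 4: The loss.* We integrate (21) up to $\tau\wedge1$ and take expectations. By Lemmas II.1(a) and IV.3, the $\Phi$ term contributes $O(2^{-n}\sqrt\Delta)$.

For every $j\ge0$,
$$\mathbb E\int_0^{\tau\wedge1}(\Upsilon^4+\omega^{3/2})E_j\,dt\lesssim2^{-j}\sqrt\Delta.$$
For $j\ge1$ this is Lemma IV.2. For $j=0$, condition on $\mathcal F_{t_k}$. The Gaussian tail of $y_t$ absorbs $e^{C|z|}$ and the polynomial weights. The window lengths, which are at most $2^{-i}\Delta$, absorb the factor $2^{5i/8}$. What remains is $C\langle\mathcal E_\Delta\rangle\lesssim\sqrt\Delta$.

Since $\min(1,\delta_j)\le\omega^{3/2}\min(1,2^{3(j-n)/2})$,
$$J^\star-J\lesssim\sqrt\Delta\,\Big(2^{-n}+\sum_{j\ge0}2^{-j}\min\big(1,2^{3(j-n)/2}\big)\Big)\lesssim2^{-n}\sqrt\Delta.$$
Let the strings have at most $C_12^{nd}$ bits, with $C_1$ an integer, and let $M_0=2^{C_1}$. Choosing the largest $n$ with $C_12^{nd}\le\log M$ proves the theorem for smooth tasks.

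*Step 5: Arbitrary tasks.* Given compact $\mathcal T\subseteq\mathcal S$, choose smooth tasks with $\mathcal S_j\downarrow\mathcal S$ and $\mathcal T_j\downarrow\mathcal T$. By compactness of $[0,1]$ and continuity of paths, their success events decrease to the success event of $(\mathcal S,\mathcal T)$. By Lemma II.1(b), the success probabilities converge uniformly over admissible inputs.

The commands are the same for all tasks. Hence, for large $j$, the planner for $(\mathcal S_j,\mathcal T_j)$ satisfies the claimed bound on $(\mathcal S,\mathcal T)$ with twice the constant. ∎
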